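# EXPECTED BEHAVIOR OF PATH-FOLLOWING ALGORITHMS FOR RANDOM LINEAR PROGRAMS AND COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

Mizuno, Todd and Ye obtained an "anticipated" bound of $O(n^{1/4}L)$ iterations for their predictor-corrector algorithm by assuming fresh random data at every step. We analyze the entire run on one random instance, and allow monotone linear complementarity problems as well as linear programs. The instance is built around a centered starting pair $x_j^0=\tan\vartheta_j$, $s_j^0=\cot\vartheta_j$, where the angles are independent with a common continuous positive density. If the linear data are randomly rotated, and their Cayley transform stays away from multiples of the identity in mean square, the expected number of iterations needed to reduce the gap by a factor $2^L$ is $O(n^{1/4}+\log L)$. A termination test gives the exact solution in $O(n^{1/4})$ expected iterations, and the order $n^{1/4}$ is sharp for this algorithm. For arbitrary monotone data with random signs, the upper bounds hold with $\sqrt n$ in place of $n^{1/4}$.

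## 1. Introduction

Our aim is to replace the "anticipated" $O(n^{1/4}L)$ bound of Mizuno, Todd and Ye [12, 13] by a sharp theorem about a single distribution of problems. Those authors estimated the second-order term $Pq$ of a Newton step under the assumption that the scaled null space is uniformly distributed. They pointed out that such assumptions, made anew at each iteration, need not be consistent with each other. They also set aside the linear complementarity problem (LCP), for lack of a suitable probabilistic assumption.

The rigorous average-case bounds for the classical methods that we know in the literature all carry a factor of at least $\sqrt n$. Ye [20] proved an $O(\sqrt n\log n)$ bound with high probability for Gaussian models of Todd [16]. Anstreicher, Ji, Potra and Ye [1] proved an $O(n\log n)$ expected bound from an infeasible start; see also [7] and the smoothed analysis in [6]. Dedieu, Malajovich and Shub [4] averaged the Euclidean curvature of the central path over sign changes, but did not bound iterations. For recent work on Newton methods for the LCP see [10], and for a method that recenters by solving nonlinear equations see [23]. Our concern is the classical predictor-corrector algorithm, and we do not claim that it is the fastest method for these instances.

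We fix an arbitrary monotone linear relation and randomize it by signs or by a rotation. The right-hand side comes from a random centered starting pair, as described in the abstract. Under rotations, and a spread condition on the relation, we prove that
$$c\,n^{1/4}\le E[\text{iterations to reduce the gap parameter to }2^{-L}]\le C(n^{1/4}+\log L).$$
This covers Gaussian linear programs with $m/n$ bounded away from 0 and 1, and classes of convex quadratic programs and nonsymmetric LCPs. Thus the anticipated exponent is correct for these distributions, while the factor $L$ is unnecessary. Under random signs alone we obtain $O(\sqrt n+\log L)$, with no condition on the data beyond monotonicity.

The distribution of the starting pair is used in an essential way. It has Cauchy-type tails, and our results do not cover the start $x^0=s^0=e$. In particular, the earlier bounds quoted above concern different distributions.

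Several tools are borrowed. Counting iterations by a curvature integral is due to Sonnevend, Stoer and Zhao [15]; see [14], and [22] for the LCP. The extension of the algorithm to the LCP and its superlinear convergence go back to [8, 21], and finite termination to [19]. Our change of variables is of Kac–Rice type [2], and Lemma 1 resembles Wegner's estimate [17]. Averaging solutions of linear systems with determinant weights is familiar from [3, 5]. The new observation is that each coordinate of a central pair can arise from exactly two starting values. Summing over these two values gives an exact description of the distribution of the central pair.

Section 2 describes the algorithm and relates its progress to the central path. Section 3 states the estimates for $Pq$ and proves them for random signs. Section 4 treats rotations, and section 5 derives the iteration bounds. One technical lemma is proved in the appendix.

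## 2. A path-following algorithm for complementarity problems

Products and quotients of vectors are taken componentwise, so $pq$ is the vector $Pq$ of [12]. The vector of ones is $e$. The norm $\|\cdot\|$ is Euclidean or spectral. We write $A\asymp B$ when the ratio of $A$ and $B$ lies between positive constants. Arithmetic is exact.

An $n$-dimensional subspace $\mathcal M\subset\mathbb R^n\times\mathbb R^n$ is *monotone* if $u^Tw\ge0$ for all $(u,w)\in\mathcal M$. Put $v=u+w$ and $z=u-w$. Since $\|v\|^2-\|z\|^2=4u^Tw$, we have $\mathcal M=\{z=Rv\}$ for a matrix with $\|R\|\le1$, the *Cayley transform* of $\mathcal M$. Given $x^0,s^0>0$ with $x^0s^0=e$, we seek
$$x,s\ge0,\qquad (x-x^0,\ s-s^0)\in\mathcal M,\qquad xs=0. \tag{1}$$
The standard monotone LCP has $\mathcal M=\{w=Mu\}$. The program $\min\{c^Tx+\frac12x^TMx: Ax=b,\ x\ge0\}$, with $M$ positive semidefinite, $b=Ax^0$ and $c=s^0-Mx^0$, has $\mathcal M=\{Au=0,\ w-Mu\in\operatorname{range}A^T\}$. Linear programming is the case $M=0$.

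For each $\mu>0$ there is a unique positive feasible pair with $xs=\mu e$ [9, 18]. This *central pair* depends smoothly on $\mu$ and on the data, by the implicit function theorem. Let $\mathcal N_\alpha(\mu)$ be the set of positive feasible pairs with $\|xs-\mu e\|\le\alpha\mu$. At any positive feasible pair define $p$, $q$ and $k$ by
$$p+q=e,\qquad (xp,sq)\in\mathcal M,\qquad k=\|pq\|^{1/2}.$$
Let $\kappa(\mu)$ be the value of $k$ at the central pair. There $p=\mu x'/x$ and $q=\mu s'/s$.

The algorithm starts at $(x^0,s^0)$ with $\mu=1$. From a pair in $\mathcal N_{1/4}(\mu)$ it proceeds as follows.

**Predictor step.** Put $x(\gamma)=x(e-\gamma p)$ and $s(\gamma)=s(e-\gamma q)$. Move to $\gamma=\theta$, where $\theta\le1$ is the largest number such that this pair lies in $\mathcal N_{1/2}((1-\gamma)\mu)$ for all $\gamma<\theta$. If $\theta=1$, the problem is solved.

**Corrector step.** Replace $\mu$ by $(1-\theta)\mu$ and take a full Newton step for $xs=\mu e$.

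The corrector returns to $\mathcal N_{1/4}(\mu)$ exactly as in [12, Lemma 5]. The inequality used there, $\|p'q'\|\le2^{-3/2}\|p'+q'\|^2$, requires only $p'^Tq'\ge0$ [18, Lemma 5.3]. From
$$x(\gamma)s(\gamma)-(1-\gamma)\mu e=(1-\gamma)(xs-\mu e)+\gamma^2xs\,pq$$
we obtain
$$\theta^2k^2\le1-\theta\le5\theta^2k^2. \tag{2}$$
Let $N(\varepsilon)$ be the number of iterations until $\mu\le\varepsilon$. The gap $x^Ts$ is then at most $2n\varepsilon$.

Give index $j$ the *label* $\ell_j=+$ if $x_j/x_j^0>s_j/s_j^0$, and $\ell_j=-$ otherwise. At the central pair, for $r\in\mathbb R^n$, solve $p'+q'=r$, $(xp',sq')\in\mathcal M$. Define the matrix $T=T(\mu)$ by $(Tr)_j=p'_j$ if $\ell_j=+$ and $(Tr)_j=q'_j$ if $\ell_j=-$. Since $p'^Tq'\ge0$,
$$\|Tr\|^2\le r^TTr,\qquad \|T\|^2\le\min(1,\operatorname{tr}T),\qquad \kappa\le1+\|Te\|. \tag{3}$$

**Proposition 1.** The following hold with absolute constants.

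(a) At most $1+C\int_{\mu_1}^1(1+\kappa)\,d\mu/\mu$ iterations begin with $\mu>\mu_1$.

(b) $N(1/2)\ge c\int_{1/2}^1\kappa\,d\mu$.

(c) An iteration that begins with $\mu\in(\hat\mu/2,\hat\mu]$ has $1-\theta\le Cn^3\|T(\hat\mu)\|$.

*Proof.* At a pair in $\mathcal N_{1/2}(\mu)$, monotonicity gives $\|p'\|^2+\|q'\|^2\le3\|p'+q'\|^2$ whenever $(xp',sq')\in\mathcal M$. Hence such $p',q'$ satisfy
$$\|p-p'\|\le2\|p'+q'-e\|. \tag{4}$$
Also $\min(|p_j|,|q_j|)\le k$, so $\|p\|_\infty,\|q\|_\infty\le1+k$. Expanding $pq-\hat p\hat q$ shows that any two pairs satisfy $|k-\hat k|\le\|p-\hat p\|+1/2$.

Let $(\hat x,\hat s)$ be the central pair for the same $\mu$, and put $y=x/\hat x$, $y'=s/\hat s$. The inequality $(y-e)^T(y'-e)\ge0$ rearranges to
$$\|\sqrt y-\sqrt{y'}\|\le\|e-\sqrt{yy'}\|\le1/2.$$
So the entries of $y,y'$ are $\asymp1$, and $\|y-e\|+\|y'-e\|\le C$. Using $p'=\hat p/y$ and $q'=\hat q/y'$ in (4) gives $\|p-\hat p\|\le C(1+\kappa)$. Exchanging the two pairs gives the same bound with $k$. Thus $1+k\asymp1+\kappa(\mu)$ throughout $\mathcal N_{1/2}(\mu)$.

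Now consider a predictor step and let $\gamma\le\min(\theta,1/2)$. The numbers $1-\gamma p_j$ and $1-\gamma q_j$ have product at least $1/5$ and sum at most 2, so each is at least $1/10$. Apply (4) at $(x(\gamma),s(\gamma))$ with
$$p'=\frac{(1-\gamma)p}{e-\gamma p}=p-\frac{\gamma pq}{e-\gamma p},\qquad q'=\frac{(1-\gamma)q}{e-\gamma q}=q-\frac{\gamma pq}{e-\gamma q}.$$
It shows that the value of $k$ at this pair differs from its initial value by at most $C\gamma k^2+1/2$.

By (2), $\theta\ge c/(1+k)$ and $\theta k\le1$. Therefore the integral of $(1+\kappa)\,d\mu/\mu$ over a whole step is at least $c$. Over the part with $\gamma\le1/2$ it is at most $C$. This proves (a) and (b).

For (c), define $y,y'$ using the central pair at $\hat\mu$. Monotonicity gives $e^T(y+y')\le3n$, and $y_jy_j'\ge3/8$. So all entries lie in $[1/(8n),3n]$. The vector $r=yp+y'q$ has norm at most $Cn^{3/2}$, and $(T(\hat\mu)r)_j$ is $y_jp_j$ or $y_j'q_j$. Since $\|p\|,\|q\|\le\sqrt{3n}$, we get $\|pq\|\le Cn^3\|T(\hat\mu)\|$. Now use (2). □

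## 3. Probabilistic analysis of $Pq$: random signs

Let $x_j^0=\tan\vartheta_j$ and $s_j^0=\cot\vartheta_j$. The angles are independent, with a fixed continuous and strictly positive density on $[0,\pi/2]$. For uniform angles, $x^0_j$ is the absolute value of a Cauchy variable. Fix any $R_0$ with $\|R_0\|\le1$, and draw $R$ independently of the angles in one of two ways.

* **Sign model.** $R=\Sigma R_0\Sigma$, where $\Sigma$ is diagonal with independent uniform signs.
* **Rotation model.** $R=OR_0O^T$, where $O$ is a Haar orthogonal matrix. In this model we assume the spread condition
$$\tfrac1n\|R_0-\bar rI\|_F^2\ge\delta>0,\qquad\text{where }\bar r=\tfrac1n\operatorname{tr}R_0. \tag{5}$$

The rotation model is a mixture of sign models. For a linear program with $A$ of rank $m$, the left side of (5) is $4m(n-m)/n^2$, and a Gaussian $A$ gives the rotation model. For a quadratic program, $R=-I$ on the row space of $A$, and its other eigenvalues are at least $-1+2/(1+\|M\|)$. So the left side of (5) is at least $4m(n-m)/(n(1+\|M\|))^2$.

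From now on, positive constants $c,C$ depend only on the angle density and, in the rotation model, on $\delta$.

**Theorem 1.** Let $0<\mu<1$.

(a) In the sign model, $E\operatorname{tr}T(\mu)+E\|T(\mu)e\|^2\le Cn\sqrt\mu$. Consequently $E(\kappa(\mu)-1)_+\le C\sqrt n\,\mu^{1/4}$.

(b) In the rotation model, $E(\kappa(\mu)-1)_+\le Cn^{1/4}\mu^{1/20}$. Moreover, $E\int_{1/2}^1\kappa\,d\mu\ge cn^{1/4}$ for $n\ge C$.

We divide the proof into lemmas. First absorb the signs into the start by putting $\xi_j=\Sigma_{jj}x_j^0=\tan\vartheta_j$, now with signed angles. These angles, taken modulo $\pi$, have an even, continuous, positive density $\varphi$. We may then take $R=R_0$ in the sign model, and $O$ uniform on $SO(n)$ in the rotation model.

Also rename $x/x^0$ and $s/s^0$ as $x$ and $s$. This does not affect the algorithm. Fix $\mu$, let $a=1-\mu$, and at the central pair put
$$u=\xi(x-e)/a,\qquad w=(s-e)/(a\xi),\qquad b_j=(u_j,w_j)\in\mathbb R^2.$$
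Then $(u,w)\in\mathcal M$. We keep the notation $v=u+w$ and $z=u-w=Rv$.

**Lemma 1.** For every $R$ and $j$, $\Pr\{x_j+s_j\le t\}\le Ct$, and $x_j\ne s_j$ almost surely.

*Proof.* Differentiate with respect to $\log|\xi_j|$, holding everything else fixed. Since $xs=\mu e$, we have $x_i's_i'\le0$ for all $i$. Monotonicity then forces
$$(x_j'+x_j-1)(s_j'-s_j+1)\ge0.$$
If $x_j,s_j<1$, it follows that $(x_j-s_j)'\ge\min(1-x_j,1-s_j)$. So the zeros of $x_j-s_j$ are isolated. As $(x_j+s_j)^2=(x_j-s_j)^2+4\mu$, for $t\le1/2$ the condition $x_j+s_j\le t$ confines $\log|\xi_j|$ to an interval of length at most $4t$. This variable has a bounded density. □

We next recover $\xi_j$ from $b_j$. We have $x_j+s_j=1+\mu-a^2u_jw_j$. Hence, almost surely, $b_j$ lies in
$$\mathcal D=\{(u,w)\in\mathbb R^2: uw<(1+\sqrt\mu)^{-2}\}.$$
For a point of $\mathcal D$, let $\underline x<\bar x$ be the positive numbers with product $\mu$ and sum $1+\mu-a^2uw$. Put
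$$\Delta=(\bar x-\underline x)/a=\sqrt{(1+auw)^2-4uw},\qquad \psi=a/(1-\underline x)\le2.$$
Label $+$ means $(x,s)=(\bar x,\underline x)$, and label $-$ means the reverse. The corresponding angles are
$$\vartheta^+=\pi/2+\arctan(\psi w),\qquad \vartheta^-=-\arctan(\psi u). \tag{6}$$
When $uw\ne0$, both angles do produce the given point.

Differentiating $(1+au\cot\vartheta)(1+aw\tan\vartheta)=\mu$ gives $\varphi(\vartheta^\pm)\,d\vartheta^\pm=\pm(\alpha^\pm du+\beta^\pm dw)$, where
$$\alpha^\pm=\varphi(\vartheta^\pm)\,s\cos^2\vartheta^\pm/\Delta,\qquad \beta^\pm=\varphi(\vartheta^\pm)\,x\sin^2\vartheta^\pm/\Delta,$$
and $(x,s)$ is chosen according to the label. All four coefficients are at most $C\bar x/\Delta$. On a bounded set $|b|\le K$, (6) gives
$$\alpha^-,\ \beta^+\ge c_K\,\bar x/\Delta,\qquad \bar x/\Delta\ge c_K, \tag{7}$$
uniformly in $\mu$. For the second bound, use $\bar x/\Delta\ge a$ if $\mu\le1/2$, and $\bar x\ge\sqrt\mu$ otherwise.

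For vectors $\alpha,\beta\ge0$ with $\alpha+\beta>0$, define
$$J(\alpha,\beta)=\det\Big(\operatorname{diag}(\alpha)\frac{I+R}2+\operatorname{diag}(\beta)\frac{I-R}2\Big)=\det(I-FR)\prod_j\frac{\alpha_j+\beta_j}2, \tag{8}$$
where $F=\operatorname{diag}((\beta-\alpha)/(\beta+\alpha))$. This determinant is linear in each pair $(\alpha_j,\beta_j)$, and it is positive when $\alpha,\beta>0$.

**Lemma 2.** Suppose no row of $I+R$ or $I-R$ vanishes. Given $R$, the pair $(v,\ell)$ has density $J(\alpha,\beta)$, with $(\alpha_j,\beta_j)=(\alpha^{\ell_j}(b_j),\beta^{\ell_j}(b_j))$, on the set where every $b_j\in\mathcal D$.

*Proof.* Where no $x_j$ equals $s_j$, the differential relation above shows that $\xi\mapsto v$ is a local diffeomorphism. So almost surely all $u_jw_j\neq0$. For each label vector, (6) inverts this map. Now change variables. □

The hypothesis of Lemma 2 holds almost surely in the rotation model.

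**Lemma 3.** Under the same hypothesis, if $\mu\le1/4$, then
$$E[\operatorname{tr}T+e^TTe\mid v]\le C\mu\sum_j(1+\bar x_j^{-2}).$$

*Proof.* We omit the index $j$ where possible. Let $\xi^\pm=\tan\vartheta^\pm$, let $\sigma^\pm$ be their signs, and let $D^\pm=\alpha^\pm/\beta^\pm$. Put
$$\rho=|\xi^-/\xi^+|=\frac{|\bar x-1|}{1-\underline x},\qquad t^2=\sqrt{D^+/D^-}=\rho\,\underline x/\bar x.$$
The equations defining $Tr$ are equations for the vector $(\xi xp',sq'/\xi)/\sqrt\mu\in\mathcal M$. Multiply the first component of each coordinate by $(D^+D^-)^{1/4}$ and divide the second by the same number. This preserves monotonicity and does not depend on the labels. In the resulting variables $(X,X')$, equation $j$ and the value of $(Tr)_j$ are
$$\begin{aligned} \ell_j=+:&\quad tX_j+X_j'/t=\sigma^+r_j, & (Tr)_j&=\sigma^+tX_j,\\ \ell_j=-:&\quad X_j/t+tX_j'=\sigma^-r_j, & (Tr)_j&=\sigma^-tX_j'. \end{aligned}$$

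By Lemma 2, the conditional probability of $\ell$ is proportional to the determinant of this system times $\prod_j\lambda_j^{\ell_j}$. Here $\lambda^++\lambda^-=1$, and $\lambda^\pm$ is proportional to
$$\sqrt{\alpha^\pm\beta^\pm}\ \propto\ \varphi(\vartheta^\pm)/(|\xi^\pm|+1/|\xi^\pm|).$$
Thus $\lambda=\min(\lambda^+,\lambda^-)\ge c\min(\rho,1/\rho)$. Since $\underline x\le1/2$,
$$\nu:=\min(1,t^2/\lambda)\le C(\underline x/\bar x)\max(1,\rho^2)\le C\mu(1+\bar x^{-2}).$$

By Cramer's rule, the determinant times the solution is linear in each equation, right-hand side included. So in computing $E[(Tr)_j\mid v]$ we may replace every other equation by its $\lambda^\pm$-average. The averaged equations have coefficients
$$\bar A=\lambda^+t+\lambda^-/t,\qquad \bar B=\lambda^+/t+\lambda^-t,$$
and $1/(\bar A\bar B)\le2\nu$.

The $n-1$ averaged equations other than the $j$th define a line. If equation $j$ is $AX_j+BX_j'=y$, then
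$$\det=Ad_1+Bd_2,\qquad \det\cdot X_j=yd_1+Bf,\qquad \det\cdot X_j'=yd_2-Af.$$
Here $d_1,d_2\ge0$ are cofactors, and $f$ is the constant value of $d_2X_j-d_1X_j'$ on the line. Hence
$$E[(Tr)_j\mid v]=\frac{t\,r_j(\lambda^+d_1+\lambda^-d_2)+(\lambda^+\sigma^+-\lambda^-\sigma^-)f}{\bar Ad_1+\bar Bd_2}.$$
The coefficient of $r_j$ is at most $\max(t\lambda^+/\bar A,\ t\lambda^-/\bar B)\le\nu_j$. If $r$ is the $j$th unit vector, then $f=0$. This proves $E[\operatorname{tr}T\mid v]\le\sum\nu_j$.

For $r=e$, let $(\bar X,\bar X')$ solve the fully averaged system. Then
$$\frac{|f|}{\bar Ad_1+\bar Bd_2}\le\max\Big(\frac{|\bar X_j|}{\bar B_j},\frac{|\bar X_j'|}{\bar A_j}\Big)\le\frac{(\bar A_j^2\bar X_j^2+\bar B_j^2\bar X_j'^2)^{1/2}}{\bar A_j\bar B_j}.$$
The averaged right-hand sides have modulus at most 1. So monotonicity gives
$$\sum_j\frac{\bar A_j^2\bar X_j^2+\bar B_j^2\bar X_j'^2}{\bar A_j\bar B_j}\le\sum_j\frac{(\bar A_j\bar X_j+\bar B_j\bar X_j')^2}{\bar A_j\bar B_j}\le2\sum_j\nu_j.$$
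By Cauchy–Schwarz, the terms containing $f$ sum to at most $2\sum\nu_j$. □

*Proof of Theorem 1(a).* For $\mu\ge1/4$, use (3). For $\mu<1/4$, Lemma 1 and $\bar x_j\ge\sqrt\mu$ give $E\bar x_j^{-2}\le C/\sqrt\mu$, so Lemma 3 and (3) give the result. If $R$ violates the hypothesis of Lemma 2, apply the result to $tR$ and let $t\uparrow1$. The labels are almost surely locally constant by Lemma 1, so Fatou's lemma applies. □

## 4. Probabilistic analysis of $Pq$: random rotations

Theorem 1(a) bounds the Euclidean norm of $Te$. We now show that, under rotations, no small set of coordinates carries too much of this norm. By part (a), we may assume that $n$ is large and that $\mu\ge n^{-2}$. Put $\Lambda=\log(2/\mu)$.

We use concentration on $SO(n)$ [11, Theorem 5.17]. A function that is $\lambda$-Lipschitz in the Frobenius norm differs from its mean by more than $t$ with probability at most $2\exp(-cnt^2/\lambda^2)$.

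Condition (5) gives $|\bar r|\le1-\delta/2$. For fixed unit vectors $y,y'$, the function $y^TRy'$ is 2-Lipschitz in $O$ and has mean $\bar ry^Ty'$. Take a union bound over supports and $1/4$-nets. For a small constant $\eta>0$, the event
$$\mathcal R=\{\|R_{\mathcal I\mathcal I}\|\le1-\delta/4\text{ for all index sets with }|\mathcal I|\le\eta n\}$$
then has probability at least $1-Ce^{-cn}$.

**Lemma 4.** Suppose $\|R\|\le1$ and $\|R_{\mathcal I\mathcal I}\|\le1-\delta/4$. Whenever $z=Rv$,
$$\|v\|^2\le C\big(\|v\|^2-\|z\|^2+\|v_{\mathcal I^c}\|^2+\|z_{\mathcal I^c}\|^2\big). \tag{9}$$
Suppose also that $F$ is diagonal, $\|F\|\le1$, and $1-F_j^2\ge\tau$ for $j\notin\mathcal I$, where $0<\tau\le1$. Then $\Omega=I-F^2+\tau I$ satisfies
$$\|\Omega^{1/2}R(I-FR)^{-1}\Omega^{1/2}\|\le C.$$
In particular, $\|(I-FR)^{-1}\|\le C/\tau$.

*Proof.* Let $\lambda=1-\delta/4$. From $\|z_{\mathcal I}\|\le\lambda\|v_{\mathcal I}\|+\|v_{\mathcal I^c}\|$ we get $\|z_{\mathcal I}\|^2\le\lambda\|v_{\mathcal I}\|^2+\|v_{\mathcal I^c}\|^2/(1-\lambda)$. This gives (9).

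If $v=Fz+m$, then
$$(\|v\|^2-\|z\|^2)+\sum_j(1-F_j^2)z_j^2=2z^TFm+\|m\|^2.$$
Adding $\tau$ times the bound (9) for $\|z\|^2$ yields $\|\Omega^{1/2}z\|^2\le C(\sum_j|z_jm_j|+\|m\|^2)$. Hence $\|\Omega^{1/2}z\|\le C\|\Omega^{-1/2}m\|$. □

Next we sum the density of Lemma 2 over the labels. On $\mathcal D$ define
$$H(u,w)=\int_{\vartheta^-}^{\vartheta^+}\varphi,\qquad g=(u+w)/\Delta.$$
Then $dH=\bar\alpha\,du+\bar\beta\,dw$, where $\bar\alpha=\alpha^++\alpha^->0$ and $\bar\beta=\beta^++\beta^->0$. Since $1-\psi^2uw=\psi\Delta$, (6) gives $\vartheta^+-\vartheta^-=\pi/2+\arctan g$. Therefore
$$\min(H,1-H)\asymp1/(1+|g|). \tag{10}$$
The formula for $\Delta$ gives $1-(u+w)^2\le\Delta^2\le(3+|uw|)^2$. In particular,
$$\Delta^2\ge1/(1+g^2),\qquad (u+w)^2\ge g^2/(1+g^2). \tag{11}$$

For fixed $z=u-w$, the function $H$ increases from 0 to 1 as $v=u+w$ crosses $\mathcal D$. So each level set $H=h$ is a graph $v=f_h(z)$ over the whole line, with slope $(\bar\beta-\bar\alpha)/(\bar\beta+\bar\alpha)$. We have $|f_h'|<1$ and $|f_h(z)|\le|z|+2$. By (7), $|f_h'|\le1-c_K$ on $[-K,K]$. Since $\varphi$ is even, $H(-b)=1-H(b)$, so $f_{1/2}$ is odd.

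**Lemma 5.** The numbers $h_j=H(b_j)$ are independent, uniform on $(0,1)$, and independent of $O$. The vector $v$ is the unique solution of
$$z=Rv,\qquad v_j=f_{h_j}(z_j)\quad(1\le j\le n). \tag{12}$$

*Proof.* Two distinct solutions would satisfy $\|v-v'\|<\|z-z'\|\le\|v-v'\|$. So the map $v\mapsto h$ is one-to-one. By Lemma 2 and multilinearity, the density of $v$ given $O$ is $J(\bar\alpha,\bar\beta)$, which is the Jacobian of this map. Thus $h$ has density 1 on a subset of the unit cube, and this subset must have full measure. □

Call $j$ *tame* if $|b_j|\le K_0$ and $\Delta(b_j)\ge1/K_0$.

**Lemma 6.** We have $\Pr\{|b_j|>t\}\le Ce^{-ct^2}+Ce^{-c\sqrt n}$. For suitable constants $K_0,c_0,C_0$, the event
$$\mathcal G=\mathcal R\cap\Big\{\|v\|^2\le C_0n,\ \ \sum_{j\text{ tame}}b_jb_j^T\succeq c_0nI\Big\}$$
has probability at least $1-Ce^{-c\sqrt n}$.

*Proof.* Call $h$ *regular* if its empirical distribution function is within $2n^{-1/4}$ of the uniform one.

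*Size and stability.* Let $h$ be regular and $O\in\mathcal R$. Any solution of (12) has $u_jw_j\le1$ and $u^Tw\ge0$, so $\sum|u_jw_j|\le2n$. Moreover $|v_j|\le|g_j|(3+|u_jw_j|)$. By (10), $v_j$ and $z_j$ are therefore bounded outside a set of $\eta n$ indices. Now (9) gives $\|v\|^2\le Cn$.

The same bound holds with $tR$ in place of $R$. For $t<1$ a solution exists by contraction, so one exists for $t=1$ as well.

Compare two solutions, for $(O,h)$ and $(O',h')$. Let $F_j$ be the secant slope of $f_{h_j}$ between $z_j$ and $z_j'$. These slopes are bounded away from $\pm1$ outside $\eta n$ indices, so Lemma 4 gives
$$\|z-z'\|\le C\big(\sqrt n\,\|O-O'\|_F+\|f_h(z')-f_{h'}(z')\|\big). \tag{13}$$
Thus, for fixed $h$, a 1-Lipschitz function of $z$ extends from $\mathcal R$ to a $C\sqrt n$-Lipschitz function on $SO(n)$. The extension has Gaussian tails of constant scale about its mean.

*Tails.* Condition on an $h$ whose empirical distribution function is within $n^{-1/4}$ of the uniform one. This excludes probability at most $2e^{-2\sqrt n}$, by the Dvoretzky–Kiefer–Wolfowitz inequality.

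Take $i\ne j$, and form the regular vector $h'$ by setting $h_i'=h_j'=1/2$. Reversing rows $i$ and $j$ of $O$ preserves $\mathcal R$ and reverses the signs of $z_i'$ and $z_j'$. So the extensions of these two coordinates have bounded means. By (13), $|z_j|\le C(1+|z_i'|+|z_j'|)$. This proves the tail bound.

Applying concentration to $\|z\|_4$, we also find that $\|z\|_4\le Cn^{1/4}$ on a subset $\mathcal R'\subset\mathcal R$ of probability at least $1-Ce^{-c\sqrt n}$.

*Nondegeneracy.* By (10) and (11), $\|v\|^2\ge cn$. Fix $\lambda\in[-1,1]$. Let $\mathcal B$ be the set of $O\in\mathcal R'$ for which $\|z-\lambda v\|\le\epsilon\sqrt n$.

Suppose $O,O'\in\mathcal B$. On coordinates with $|z_j|,|z_j'|\le K$, the function $z-\lambda f_{h_j}(z)$ has slope at least $c_K$. The remaining coordinates are controlled by the fourth moments. Hence
$$\|v-v'\|\le\|z-z'\|\le(2\epsilon/c_K+C/K)\sqrt n.$$
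Choose $K$ large and then $\epsilon$ small. With $O'$ fixed, every $O\in\mathcal B$ then satisfies $\|(R-\lambda I)v'\|\le\frac12\sqrt\delta\,\|v'\|$. But by (5), the mean square of the left side over all $O$ is at least $\delta\|v'\|^2$. Concentration gives $\Pr(\mathcal B)\le Ce^{-cn}$.

The minimizer of $\|z-\lambda v\|$ lies in $[-1,1]$. So a finite net of values of $\lambda$ shows that $\min_\lambda\|z-\lambda v\|^2\ge cn$, outside probability $Ce^{-c\sqrt n}$. The matrix $\sum_jb_jb_j^T$ then has determinant at least $cn^2$ and trace at most $Cn$. Hence it is at least $cnI$.

By (10) and (11), at most $Cn/K_0+Cn^{3/4}$ indices are not tame. Since $\sum|b_j|^4\le Cn$, Cauchy–Schwarz shows that removing them loses at most half of this lower bound when $K_0$ is large. □

We now return to the Newton equations at the central pair. Put
$$D_j=\frac{s_j}{x_j\xi_j^2},\qquad F_j=\frac{1-D_j}{1+D_j},\qquad \omega(F)=1-F^2+\mu.$$
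Divide $[-1,1]$, symmetrically and with 0 as an endpoint, into $O(\Lambda)$ intervals. Each interval has length between $\eta_1/2$ and $\eta_1$ in the metric $dF/\omega(F)$. The constant $\eta_1\le1/4$ is chosen in Lemma 9. On each interval $\omega$ varies by a factor less than 2.

The *class* $\mathcal C$ of an interval is the set of $j$ for which $F_j$ lies in it. Let $F_{\mathcal C}$ be the midpoint of the interval, and put
$$\omega_{\mathcal C}=\omega(F_{\mathcal C}),\qquad t_{\mathcal C}=\sqrt{\mu/\omega_{\mathcal C}}\ge\sqrt{\mu/2},\qquad k_{\mathcal C}=1+\min\Big(|\mathcal C|,\ \lambda_{\min}\Big(\sum_{j\in\mathcal C}b_jb_j^T\Big)\Big).$$
The following lemma says that every class is well populated. Its proof is in the appendix.

**Lemma 7.** $E[1_{\mathcal G}\,k_{\mathcal C}^{-3}]\le C(nt_{\mathcal C})^{-3}$.

Let $\dot v$ and $\dot z$ be the sum and difference of $\xi xp$ and $sq/\xi$, and let $\sigma_j$ be the sign of $\xi_j$. The equations for $p$ and $q$ become
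$$\dot z=R\dot v,\qquad \dot v=F\dot z+m,\qquad m_j=\sigma_j\sqrt{\mu(1-F_j^2)}.$$
Let $\Omega$ be diagonal, with entry $\omega_{\mathcal C}$ on class $\mathcal C$. Then $Y=\Omega^{1/2}\dot z/\sqrt\mu$ satisfies
$$Y=Gr,\qquad G=\Omega^{1/2}R(I-FR)^{-1}\Omega^{1/2},\qquad r=\Omega^{-1/2}m/\sqrt\mu,\qquad |r_j|\le2.$$

Let $\mathcal X$ be the event that at most $\eta n/2$ of the $|\xi_j|$ lie outside $[1/K,K]$. For a large constant $K$, it has probability at least $1-Ce^{-cn}$. Monotonicity gives $\sum(x_j+s_j)\le2n$. So on $\mathcal X$,
$$1-F_j^2=\frac{4\mu}{(|\xi_j|x_j+s_j/|\xi_j|)^2}\ge c\mu\quad\text{outside a set of }\eta n\text{ indices}. \tag{14}$$
By Lemma 4, $\|G\|\le C_1$ on $\mathcal X\cap\mathcal R$, with $C_1$ independent of $\eta_1$.

Put $\zeta_j=\min(1,D_j)$ if $\ell_j=+$, and $\zeta_j=\min(1,1/D_j)$ if $\ell_j=-$. Note that $1-F_j^2\le4\zeta_j$.

**Lemma 8.** We have
$$\kappa\le C\Big(\big(\textstyle\sum_j\zeta_j\big)^{1/4}+\|Y\|^{1/2}+\|Y\|_4\Big), \tag{15}$$
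and
$$E\sum_j\zeta_j+E[1_{\mathcal X\cap\mathcal R}\|Y\|^2]\le Cn\sqrt\mu\,\Lambda,\qquad E|\mathcal C|\le Cnt_{\mathcal C}\Lambda.$$

*Proof.* Direct substitution gives
$$y_j:=\sqrt{(1-F_j^2)/\mu}\ \dot z_j=2\sigma_j\Big(p_j-\frac{D_j}{1+D_j}\Big).$$
Thus $|p_jq_j|\le\zeta_j+|y_j|+y_j^2$. Since $|y_j|\le2|Y_j|$, (15) follows. The same identity gives $|y_j|\le2|(Te)_j|+2\zeta_j$.

By (6), $\zeta_j\le16\mu|b_j|^2/(x_j+s_j)^2$. Separate the event $|b_j|>C\Lambda$, and use Lemmas 1 and 6. For $0<t\le1$ this gives
$$\Pr\{\zeta_j\ge t\}\le C\Lambda\sqrt{\mu/t}.$$
Integration bounds $E\zeta_j$. If $\omega_{\mathcal C}\ge4\mu$, then every $j\in\mathcal C$ has $\zeta_j\ge\omega_{\mathcal C}/16$, which bounds $E|\mathcal C|$. If $\omega_{\mathcal C}<4\mu$, that bound is trivial.

Finally, $\|\dot v\|^2-\|\dot z\|^2=4\mu p^Tq\le\mu n$ and $\|m\|^2\le\mu n$. On $\mathcal X\cap\mathcal R$, (9) and (14) therefore give $\|\dot z\|^2\le C(\mu n+\|y\|^2)$. Now use $\|Y\|^2\le2(\|y\|^2+\|\dot z\|^2)$ and Theorem 1(a). □

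For $j\in\mathcal C$ define
$$Z_{\mathcal C}=(\|Y\|^2+|\mathcal C|)^{1/2},\qquad W_j=\sqrt{k_{\mathcal C}}\,|Y_j|/Z_{\mathcal C}.$$

**Lemma 9.** If $\eta_1$ is small enough, then $E[1_{\mathcal X\cap\mathcal R}W_j^6]\le C$ for every $j$.

*Proof.* Condition on $(u,w,\ell)$. This fixes $\xi$, $F$, $r$ and the classes; assume that $\mathcal X$ holds. Write $\tilde E$ for the conditional expectation.

By Lemma 2, the conditional law of $O$ has density proportional to $\det(I-FR)$ relative to a measure that is invariant under $O\mapsto QO$, for every rotation $Q$ fixing $u$ and $w$. To see the invariance, substitute $v=Ov_0$ in the measure $dO\,dv$. Given $v_0$, $u$ and $w$, the matrix $O$ is then uniform on a coset of the stabilizer of $(u,w)$.

Put $\chi=|Y_j|/Z_{\mathcal C}\le1$ and $d=(1+|b_j|)/\sqrt{k_{\mathcal C}}$. We claim that
$$\tilde E[1_{\mathcal R}\chi^6]\le Cd^6+C\tilde E[1_{\mathcal R^c}]. \tag{16}$$
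We may assume $d\le1/10$.

Let $\mathcal V$ be the space of vectors supported on $\mathcal C$ and orthogonal to $u$ and $w$. The squared distance from the unit vector $e_j$ to $\mathcal V$ is $b_j^T(\sum_{i\in\mathcal C}b_ib_i^T)^{-1}b_j$. So the normalized projection $e'$ of $e_j$ on $\mathcal V$ satisfies $\|e'-e_j\|\le2d$.

Draw $f$ uniformly from the unit sphere of $\mathcal V\cap e'^\perp$. Let $Q$ be the quarter-turn in the plane of $e'$ and $f$ with $Q^Te'=f$, and let $\Pi$ be the projection on this plane. Write $Y',Z',\chi'$ for the quantities at $QO$.

Let $\Phi$ be diagonal, with entry $(F_i-F_{\mathcal C'})/\omega_{\mathcal C'}$ for $i$ in class $\mathcal C'$. Then $\|\Phi\|\le2\eta_1$. The matrix $\Phi'=Q^T\Phi Q-\Phi$ has rank at most 4. Since $Q$ commutes with diagonal matrices that are constant on classes,
$$Q^TY'=G(Q^Tr+\Phi'Q^TY'),\qquad \frac{\det(I-FQRQ^T)}{\det(I-FR)}=\det(I-\Phi'G).$$
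For small $\eta_1$, this ratio lies in $[1/2,2]$ whenever $O\in\mathcal R$. By symmetry the same is true whenever $QO\in\mathcal R$. Changing variables gives
$$\tilde E[1_{\mathcal R}\chi^6]\le2\tilde E[1_{\mathcal R}E_f\chi'^6]+2\tilde E[1_{\mathcal R^c}]. \tag{17}$$

Let $O\in\mathcal R$. The equation for $Y'$, together with $\Phi'=Q^T\Phi(Q-I)+(Q^T-I)\Phi$, gives
$$\|Q^TY'-Y\|\le C\big(\eta_1\|\Pi Y\|+\|\Pi\Phi Y\|+\|\Pi r\|\big).$$
For small $\eta_1$, the right side is at most $\|Y\|/2+C\sqrt{|\mathcal C|}$. Hence $Z_{\mathcal C}\le CZ'$.

For any vector $y$ we have
$$\|\Pi y\|\le|y_j|+2d\|y_{\mathcal C}\|+|f^Ty|,\qquad (E_f|f^Ty|^6)^{1/6}\le C\|y_{\mathcal C}\|/\sqrt{|\mathcal C|}\le Cd\|y_{\mathcal C}\|.$$
Furthermore,
$$|Y_j'|\le|f^TY|+2d\|Y\|+\|Q^TY'-Y\|,\qquad |r_j|\le CdZ_{\mathcal C},\qquad \|r_{\mathcal C}\|\le2Z_{\mathcal C}.$$
Together these give $(E_f\chi'^6)^{1/6}\le C\eta_1\chi+Cd$, with $C$ independent of $\eta_1$. Substitute this in (17) and take $\eta_1$ small to obtain (16).

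Since $\chi\le1$, we may replace $d^6$ by $\min(d^6,1)$ in (16). Multiply by $k_{\mathcal C}^3\le(n+1)^3$ and take expectations, using Lemma 6 and $\Pr(\mathcal R^c)\le Ce^{-cn}$. □

*Proof of Theorem 1(b).* Outside $\mathcal G\cap\mathcal X$ we use $\kappa\le1+\sqrt n$. This contributes $O(n^{3/2}e^{-c\sqrt n})$ to the first three moments of $\kappa$, which is negligible because $\mu\ge n^{-2}$. Write $E'$ for expectation restricted to $\mathcal G\cap\mathcal X$.

Let $V=\max_{\mathcal C}Z_{\mathcal C}/\sqrt{k_{\mathcal C}}$, so that $|Y_j|\le VW_j$. Lemmas 7 and 8 give
$$E'V\le\sum_{\mathcal C}(E'Z_{\mathcal C}^2)^{1/2}(E'k_{\mathcal C}^{-1})^{1/2}\le C\Lambda^{3/2}.$$
Since $\|Y\|_4\le\|Y\|^{1/4}\|Y\|_6^{3/4}$, Hölder's inequality and Lemma 9 give
$$E'\|Y\|_4\le(E'\|Y\|^2)^{1/8}(E'V)^{3/4}(E'\|W\|_6^6)^{1/8}\le Cn^{1/4}\mu^{1/16}\Lambda^{5/4}.$$
The upper bound follows from (15) and Lemma 8.

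For the lower bound, let $1/2\le\mu<1$. There are now boundedly many classes, $t_{\mathcal C}\ge1/2$, and $Z_{\mathcal C}\le C\sqrt n$ on $\mathcal G\cap\mathcal X$. So Lemma 7 gives $E'V^6\le C$. From $\|Y\|_4\le n^{1/12}V\|W\|_6$ and (15) we obtain
$$E\kappa^3\le Cn^{3/4}. \tag{18}$$

By Lemma 5 and (10), $\Pr\{|g_j|\ge2K\}\ge c/K$. Comparing this with the tail bound of Lemma 6, for a large constant $K$, gives $\Pr\{\Delta(b_j)\le1/2\}\ge c$. As $\mu\uparrow1$, we have $\Delta(b_j)\to|p_j(1)-q_j(1)|$. So $p_j(1)\in[1/4,3/4]$ with probability at least $c$. Let $d(\mu)$ be the distance from $p(\mu)$ to $\{0,1\}^n$. Since $d(1)\le\sqrt n$, it follows that $Ed(1)\ge c\sqrt n$.

On the other hand, $d(\mu)\le2\kappa(\mu)^2$. Put $\dot p=\mu\,dp/d\mu$. Differentiating the inclusion that defines $p$ and $q$, and then subtracting that inclusion, shows that the scaled direction $(\dot p-pq,\ -\dot p-pq)$ is also feasible. Monotonicity then gives $\|\dot p\|\le\kappa^2$. Hence $d(1)\le6\int_{1/2}^1\kappa^2\,d\mu$, and
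$$c\sqrt n\le E\int_{1/2}^1\kappa^2\,d\mu\le\Big(E\int_{1/2}^1\kappa\,d\mu\Big)^{1/2}\Big(E\int_{1/2}^1\kappa^3\,d\mu\Big)^{1/2}.$$
Now (18) completes the proof. □

## 5. The predictor-corrector algorithm on random problems

We now apply Theorem 1 to the algorithm of section 2. The final phase of the run is handled by part (a), in both models.

Put $\Gamma^2=1+\sum_{l\ge1}2^{l/4}\operatorname{tr}T(2^{-l})$. Theorem 1(a) gives $E\Gamma^2\le Cn$. By (3) and Proposition 1(c), an iteration with $\mu\le1/2$ has
$$1-\theta\le C_2n^3\Gamma\mu^{1/8},$$
where we take $C_2\ge2$. Let $\mu_1=(C_2n^3\Gamma)^{-16}$. Once $\mu\le\mu_1$, each iteration replaces $\mu$ by at most $\mu^{17/16}$. Proposition 1(a) therefore gives, for $\varepsilon\le1/2$,
$$N(\varepsilon)\le C\Big(\log\frac1{\mu_1}+\int_0^1(\kappa-1)_+\frac{d\mu}\mu+\log\log\frac3\varepsilon\Big), \tag{19}$$
and $E\log(1/\mu_1)\le C\log(2n)$.

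To obtain an exact solution, add the following *termination test* to each iteration. Solve the linear equations of (1) together with $s_j=0$ for labels $+$ and $x_j=0$ for labels $-$. Stop if the solution is unique and nonnegative.

We continue to use the rescaled variables. The central path is bounded and semialgebraic, so it converges to a solution $(x^*,s^*)$. Let $\chi=\min_j(x_j^*+s_j^*)$. Lemma 1 and Fatou's lemma give $\Pr\{\chi<t\}\le Cnt$.

By monotonicity, every iterate satisfies $x^Ts^*+s^Tx^*\le2n\mu$. If $x_j^*>0$, then $s_j\le2n\mu/\chi$, while $x_js_j\ge3\mu/4$. The same holds with $x$ and $s$ exchanged. So the labels identify the support of $(x^*,s^*)$ as soon as $\mu\le\chi^2/(6n^2)$.

The test system is then nonsingular. Indeed, a nonzero solution of its homogeneous form would give, for every small $\mu$, a vector $r\ne0$ with $T(\mu)r=r$. This is impossible because $\|T(2^{-l})\|\to0$. Thus the test succeeds, and the expected positive part of $\log(6n^2/\chi^2)$ is $O(\log 2n)$.

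Both upper bounds for $E(\kappa-1)_+$ in Theorem 1 are integrable against $d\mu/\mu$. Combining them with (19) and Proposition 1 yields our main result.

**Theorem 2.** Let the starting pair be distributed as in section 3, and let $0<\varepsilon\le1/2$.

(a) In the rotation model, for every $R_0$ with $\|R_0\|\le1$ that satisfies (5),
$$c\,n^{1/4}\le EN(\varepsilon)\le C\big(n^{1/4}+\log\log(3/\varepsilon)\big).$$
With the termination test, an exact solution of (1) is found in at most $Cn^{1/4}$ expected iterations.

(b) In the sign model, for every $R_0$ with $\|R_0\|\le1$,
$$EN(\varepsilon)\le C\big(\sqrt n+\log\log(3/\varepsilon)\big).$$
With the termination test, an exact solution is found in at most $C\sqrt n$ expected iterations.

The constants depend only on the angle density and, in (a), on $\delta$. □

The same conclusions hold for the perfectly centered algorithm of [12, section 4], with any fixed radius $\alpha\le1/2$ and constants that also depend on $\alpha$. The only change is that (2) becomes $\theta^2k^2=\alpha(1-\theta)$.

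## Appendix

This appendix contains the proof of Lemma 7. We first count the indices in a small planar set, and then choose suitable sets for each class.

**Counting.** Let $\mathcal T\subset\mathcal D\cap[-40,40]^2$ have area $|\mathcal T|>0$, and fix a label $\ell$. Let $N_{\mathcal T}$ be the number of indices with this label and with $b_j\in\mathcal T$. We claim that
$$E[1_{\mathcal G}(1+N_{\mathcal T})^{-3}]\le C(n|\mathcal T|)^{-3}. \tag{20}$$

Mark each counted index independently with probability $1/2$, and let $\mathcal S$ be the set of marked indices. By Lemma 2 and multilinearity, $(O,v,\mathcal S)$ has a density $J_{\mathcal S}(O,v)$ of the form (8). For $j\in\mathcal S$ its coefficients are $\frac12 1_{\mathcal T}(\alpha^\ell,\beta^\ell)$. For $j\notin\mathcal S$ they are $(\bar\alpha,\bar\beta)$ minus this pair, and so are at least $\frac12(\bar\alpha,\bar\beta)$.

Fix $(O,v)\in\mathcal G$ and a set $\mathcal S$ with $|\mathcal S|\le c'n$, where $c'$ is a small constant. Let $r$ be a large constant integer. Consider ordered tuples $\mathcal I$ of $r+3$ distinct tame indices outside $\mathcal S$, whose last $r$ members satisfy
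$$S_0:=\sum b_jb_j^T\succeq c_0rI/4.$$
By the definition of $\mathcal G$ and Chebyshev's inequality, there are at least $cn^{r+3}$ such tuples. Let $\mathcal I_0$ consist of the first three members of $\mathcal I$.

Draw $Q$ uniformly from the rotations of the coordinates in $\mathcal I$. The map $(O,v)\mapsto(QO,Qv)$ preserves $dO\,dv$ and sends $(u,w)$ to $(Qu,Qw)$. The new points $b_j$, $j\in\mathcal I$, are uniformly distributed subject to their Gram matrix $S$ being unchanged. The first three, written as a $3\times2$ matrix $B$, have density proportional to
$$\det(S)^{-3/2}\det(I-S^{-1}B^TB)^{(r-3)/2}.$$
For large $r$, this density is bounded below on $[-40,40]^6$.

Given $B$, the other $r$ points are uniform subject to having Gram matrix $S_1=S-B^TB$. Here $\|S_1-S_0\|$ is bounded independently of $r$. One such configuration is $S_1^{1/2}S_0^{-1/2}b_j$, and it moves each point by $O(1/r)$. Tame points are at distance at least $c$ from the boundary of $\mathcal D$, because $\Delta^2$ is uniformly Lipschitz on bounded sets. A neighborhood of fixed radius of this configuration has probability at least $c$. So, with probability at least $c|\mathcal T|^3$, the first three new points lie in $\mathcal T$ and the others remain in a bounded part of $\mathcal D$.

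On this event,
$$J_{\mathcal S\cup\mathcal I_0}(QO,Qv)\ge cJ_{\mathcal S}(O,v). \tag{21}$$
To prove this we compare the two factors in (8). For $j\in\mathcal I$, the old sums $\alpha_j+\beta_j$ are bounded above by tameness, and the new ones are bounded below by (7). The other sums are unchanged.

Let $F'$ be the new diagonal matrix in (8), and let $R'=QRQ^T$. The entries of $F'$ are bounded away from $\pm1$ outside $\mathcal S\cup\mathcal I\cup\{j:|b_j|>K\}$. This set has at most $\eta n$ elements when $K$ is large. It contains $\mathcal I$, so the corresponding blocks of $R$ and $R'$ have equal norms. Lemma 4 gives $\|(I-F'R')^{-1}\|\le C$.

The old determinant equals $\det(I-QFQ^TR')$, and $QFQ^T-F'$ has rank at most $r+3$ and norm at most 2. So the old determinant is at most $C$ times the new one. This proves (21).

Summing (21) over all tuples outside $\mathcal S$ gives
$$cn^{r+3}|\mathcal T|^3J_{\mathcal S}(O,v)\le\sum_{\mathcal I}\int J_{\mathcal S\cup\mathcal I_0}(QO,Qv)\,dQ.$$
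Divide by $(|\mathcal S|+3)^3$, integrate over $\mathcal G$, and sum over the sets with $|\mathcal S|\le c'n$. A set $\mathcal S'$ arises as $\mathcal S\cup\mathcal I_0$ from at most $|\mathcal S'|^3n^r$ tuples. So the right side totals at most $n^r$. Since $N_{\mathcal T}\ge|\mathcal S|$, and sets with $|\mathcal S|>c'n$ contribute only $O(n^{-3})$ to the expectation, (20) follows.

**Choice of sets.** By the symmetry $u\leftrightarrow w$, $x\leftrightarrow s$, $\xi\leftrightarrow1/\xi$, it suffices to treat an interval contained in $[0,1]$. For $\xi>0$ put $X=\xi x$. Then $F=(X^2-\mu)/(X^2+\mu)$ and $dF=(1-F^2)\,d\log X$.

Consider the half of the interval nearer to 0, in the metric $dF/\omega$. On this half $1-F\ge\eta_1\mu/4$, so $X\le C$. Also $X^2\ge\mu/(1-F^2)$. Hence the values of $X$ on this half include an interval $[X_0,(1+c)X_0]$ with $c\le1$ and
$$\max(\sqrt\mu,\ t_{\mathcal C}/2)\le X_0\le C.$$

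For $X$ in this range and $1/40\le t\le1/4$, set
$$\xi=X+at,\qquad u=-t,\qquad w=\frac{\mu/X-1/\xi}{a}=-\frac{X-\mu t}{X\xi}.$$
Then $1/40\le\xi\le C$ and $|w|\le40$. Moreover,
$$X-\sqrt\mu\,\xi=a\Big(\frac X{1+\sqrt\mu}-\sqrt\mu\,t\Big)\ge\frac{aX}4.$$
So the point lies in $\mathcal D$, the value $x=X/\xi$ has label $+$, and
$$\frac{\partial w}{\partial X}=\frac{(X-\sqrt\mu\,\xi)(X+\sqrt\mu\,\xi)}{aX^2\xi^2}\ge\frac1{4\xi^2}\ge c.$$

Let $\mathcal T_1$ and $\mathcal T_2$ be the sets of points $(u,w)$ obtained with $t\in[1/5,1/4]$ and $t\in[1/40,1/20]$, respectively. Both have area at least $ct_{\mathcal C}$. An index with label $+$ and with $b_j$ in either set belongs to $\mathcal C$.

Take $b\in\mathcal T_1$ and $b'\in\mathcal T_2$, with parameters $\xi$ and $\xi'$. Then $\xi'\le2\xi$, so
$$w/u\le5/\xi\le10/\xi',\qquad w'/u'\ge15/\xi'.$$
Thus $|\det(b,b')|\ge c$, and $bb^T+b'b'^T\succeq cI$. Pairing indices from the two sets gives
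$$k_{\mathcal C}\ge1+c\min(N_{\mathcal T_1},N_{\mathcal T_2}).$$
Lemma 7 now follows from (20). □
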